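# Semi-Supervised Learning with an Arbitrary Graph Laplacian: No Graph Beats the Lipschitz Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadler, Srebro and Zhou showed that Laplacian regularization on the usual kernel graphs degenerates in dimension $d\geqslant2$ when the number of unlabeled points tends to infinity. We ask what the best possible graph can do in this limit. A suitable path through the data is well posed. On Lipschitz targets it has squared error of order $l^{-2/d}$ from $l$ clean labels, and $l^{-2/(d+2)}$ from noisy ones. Our main theorem is that no graph built from the unlabeled data has a better pointwise rate, even on linear targets. The graph may be directed, nonlocal, and designed with knowledge of the density, and the regularization parameter may be tuned to $l$. The bound is sharp up to a constant for $d\geqslant3$, sharp up to logarithms for $d=2$, and false for $d=1$. Up to logarithms it also holds for the average error, provided the influence of individual labels is bounded.

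## 1 Introduction and Setup

Laplacian regularization [17] is a method for semi-supervised learning (SSL) in two stages. A graph is built on the data, and the labels are then extended harmonically over it. Nadler, Srebro and Zhou [13] examined the weights $W_{ij}=G(\|x_i-x_j\|/\sigma)$, with a fixed number of labels and an unlimited supply of unlabeled points. They found a sensible kernel method in one dimension, and a flat predictor with spikes at the labels in all higher dimensions. They also pointed out that the behavior of the method depends on how the graph is constructed.

For these weights the degeneration is now well understood [14, 4]. The main remedies replace the Laplacian by a power of it [16] or by a $p$-Laplacian [7, 14], replace the constraints by sources [2, 1], or rebuild the weights around the labeled points [3]. Each of these analyses concerns a specified family of graphs. They leave open whether the fault lies with the method or only with the graph. One might hope that adaptive, multiscale or learned weights would restore in $\mathbb R^d$ what works on the line.

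We determine the best exponent that any graph can achieve. A well-chosen graph avoids degeneration and attains the optimal rate for Lipschitz targets (Section 3). For $d\geqslant2$, no graph can exploit any further smoothness (Sections 4 and 5). With clean labels, the best graph on infinitely many unlabeled points learns a linear function at the rate of the one-nearest-neighbor rule, which uses no unlabeled points. We know of no earlier lower bound of this kind that covers all graph constructions.

Let $\Omega\subset\mathbb R^N$ be a compact smooth $d$-dimensional submanifold, with or without boundary. The case $N=d$ is a Euclidean domain. Let $p$ be a bounded probability density on $\Omega$, and let $x_1,x_2,\dots$ be i.i.d. from $p$. Our statements hold for almost every such sequence, and we regard the sequence as fixed. Write $V=\{x_1,\dots,x_n\}$, and let $\mu_n$ be the uniform distribution on $V$.

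After the graph has been built, a uniformly random subset $S\subset V$ of size $l$ receives the labels
$$y_v=y(v)+s\zeta_v ,$$
where the $\zeta_v$ are independent standard Gaussians and $s\geqslant0$. The setting of [13] is $s=0$. We first let $n\to\infty$ with $l$ fixed, and then study the dependence on $l$. Put
$$d_*=d\ \text{ if }s=0,\qquad d_*=d+2\ \text{ if }s>0 ,$$
so that $l^{-2/d_*}$ is the usual rate of squared error for Lipschitz targets.

## 2 Laplacian Regularization on an Arbitrary Graph

A *graph construction* is any sequence of nonnegative irreducible $n\times n$ matrices $W=W^{(n)}$. The matrices may depend in any way on the points and on $p$, but not on $S$, $l$ or the labels. For symmetric $W$ the predictor is
$$\hat y=\arg\min_f\ \frac1l\sum_{v\in S}(f(v)-y_v)^2+\gamma I_n(f),\qquad I_n(f)=\frac12\sum_{v,v'}W_{vv'}(f(v)-f(v'))^2. \tag{1}$$
The parameter $\gamma=\gamma(n,l)\geqslant0$ is arbitrary. The value $\gamma=0$ stands for minimizing $I_n$ under the constraints $f(v)=y_v$ on $S$.

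Let $D_v=\sum_{v'}W_{vv'}$ and $P_{vv'}=W_{vv'}/D_v$. The solution of (1) is the unique solution of
$$\hat y(v)=a(v)\,y_v+(1-a(v))\,(P\hat y)(v),\qquad a(v)=\frac{\mathbf 1_{v\in S}}{1+l\gamma D_v}. \tag{2}$$
We take (2) as the definition for directed graphs as well.

Consider the random walk with transition matrix $P$, absorbed with probability $a(v)$ at each visit to $v$. Let $w_v(z)$ be the probability that the walk from $z$ is absorbed at $v$. Then $\hat y(z)=\sum_{v\in S}w_v(z)y_v$.

**Risk in the Limit**

Our lower bounds use only the $N$ coordinate functions as targets. Let $R_n(l,z)$ be the sum of their mean squared errors at $z\in V$:
$$R_n(l,z)=\mathbb E\Big\|\sum_v w_v(z)\,v-z\Big\|^2+Ns^2\,\mathbb E\sum_v w_v(z)^2. \tag{3}$$
The limiting pointwise and average risks are
$$R_{\sup}(l)=\inf\big\{r:\ \mu_n\{z:R_n(l,z)>r\}\to0\big\},\qquad R_{\rm ave}(l)=\limsup_{n\to\infty}\int R_n(l,z)\,d\mu_n(z).$$
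Thus $R_{\sup}$ ignores any vanishing fraction of test points, and $R_{\rm ave}\leqslant R_{\sup}$.

We will also use
$$Tg(z)=\mathbb E\sum_v w_v(z)g(v),\qquad \operatorname{err}(z)=\mathbb E\Big\|\sum_v w_v(z)\,v-z\Big\| .$$
Since $w_v\leqslant\mathbf 1_{v\in S}$, and by (3),
$$Tg(z)\leqslant l\int g\,d\mu_n\quad(g\geqslant0),\qquad \operatorname{err}(z)^2\leqslant R_n(l,z). \tag{4}$$

## 3 One-Dimensional Graphs

When $d=1$, Laplacian regularization does benefit from smoothness. For uniform data on a circle, join consecutive points by an edge whose weight is the reciprocal of the arc between them. With $s=\gamma=0$, the predictor interpolates linearly in arc length. Its error on a $C^2$ target is quadratic in the gap between labels, so $R_{\sup}(l)=O(l^{-4})$. The Lipschitz rate is only $l^{-2}$.

In higher dimensions we can recover well-posedness by making the graph one-dimensional. Replacing a graph by a path is a known device in graph labeling [10]. Suppose there is a Borel map $t:\Omega\to[0,1]$ that carries $p$ to the uniform distribution and satisfies
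$$\|x-x'\|\leqslant C|t(x)-t(x')|^{1/d}. \tag{5}$$
On a cube with $p$ bounded below, take a right inverse of a measure-preserving $1/d$-Hölder space-filling curve [12], and compose it with its distribution function. Parametrizing by a cube gives such a map on balls and tori too.

**Theorem 1.** *Assume (5). Sort the points by $t$, and join consecutive points $v,v'$ with weight $1/|t(v)-t(v')|$. Take $\gamma=0$ if $s=0$, and $\gamma=b^2$ with $b=1/\lceil l^{d/(d+2)}\rceil$ if $s>0$. Then for every Lipschitz target $y$ there is a constant $C$ such that, for all $l$,*
$$\limsup_{n\to\infty}\ \max_{z\in V}\ \mathbb E(\hat y(z)-y(z))^2\leqslant C\,l^{-2/d_*}.$$

*Proof.* Here $I_n(f)=\int_0^1(g')^2$, where $g$ interpolates $f$ linearly in $t$ and is constant beyond the extreme points. Hence $\hat y=\hat g\circ t$, where $\hat g$ is the linear interpolating or smoothing spline of the labeled data. Write $t=t(z)$ and $t_v=t(v)$. By (5) and Jensen's inequality, the bias given $S$ is at most $C\big(\sum_v w_v(z)|t_v-t|\big)^{1/d}$.

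If $s=0$, this sum is at most twice the distance from $t$ to the nearest labeled $t_v$. The mean square of that distance is at most $Cl^{-2}+o(1)$, uniformly in $t$. Jensen's inequality gives the claim.

If $s>0$, let $\nu$ be the uniform measure on the labeled $t_v$. Let $G_t$ be the reproducing kernel of the norm $\|g\|^2=\int g^2d\nu+b^2\int(g')^2$. Then $w_v(z)=G_t(t_v)/l$. The function $G_t$ is nonnegative, because it minimizes $\|g\|^2-2g(t)$. It solves $b^2G_t''=G_t\nu-\delta_t$ with Neumann conditions, so it increases up to $t$ and decreases afterwards.

Divide $[0,1]$ into intervals of length $b$. By the Chernoff bound, each has $\nu$-mass at least $b/2$, except with probability $C/l+o(1)$. In that case $\sup g^2\leqslant4\|g\|^2/b$ for every $g$, so $G_t(t)\leqslant4/b$ and $\int|G_t'|\leqslant8/b$. The reproducing property, applied to $G_t$ and to $|\cdot-t|$, gives
$$\sum_v w_v(z)^2\leqslant\frac{G_t(t)}l\leqslant\frac4{lb},\qquad \sum_v w_v(z)|t_v-t|\leqslant b^2\int|G_t'|\leqslant8b .$$
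The risk is therefore at most $C\big(b^{2/d}+(lb)^{-1}+l^{-1}\big)+o(1)$. $\square$

This method is the one-dimensional kernel method of [13], with kernel $\frac14-\frac12|t(x)-t(x')|$. It discards most of the neighbor relations in the data, so one would expect some other graph to do much better on smooth targets.

## 4 Arbitrary Graphs in Higher Dimensions

Our main result is that no graph does.

**Theorem 2.** *The following hold for every graph construction, directed or not, and every choice of $\gamma(n,l)$.*

*(i) Let $d\geqslant3$ and $\beta>d_*/(d-2)$. There are $c>0$ and $m_0$, depending only on $\Omega,p,s,\beta$, such that for every integer $m\geqslant m_0$,*
$$R_{\sup}(l)\geqslant c\,l^{-2/d_*}\qquad\text{for some }l\in[m,m^\beta].$$

*(ii) Let $d=2$. Then for every $\alpha>2$,*
$$\limsup_{l\to\infty}\ l^{2/d_*}(\log l)^\alpha R_{\sup}(l)=\infty .$$

The proof sets two requirements against each other. To find one of $m$ random labels, the walk must visit about a fraction $1/m$ of the data. To predict linear functions accurately from larger numbers of labels, it must resemble a martingale at all smaller scales. In dimension two or more, such a walk visits almost none of the data.

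### 4.1 From Accurate Predictions to Martingales

For a fixed $S$, the predictor evaluated along the walk is a martingale until absorption. This standard fact is hard to use directly, since the prediction errors and the absorption time both depend on $S$. The next lemma averages out $S$ and leaves a bound that holds on every path.

**Lemma 3.** *Fix $n$ and $l$, and let $(X_k)$ be the walk with matrix $P$ from $z$, without absorption. There is a stopping time $\tau$ with $\mathbb E\tau<\infty$, decided at each step by a fresh coin whose bias depends on the path so far, and a martingale $(Y_k)$ stopped at $\tau$, such that:*

1. *$\|Y_k-X_k\|\leqslant2\operatorname{err}(X_k)$ for all $k\leqslant\tau$;*
2. *$\mathbb E\,g(X_\tau)\leqslant2\,Tg(z)$ for all $g\geqslant0$;*
3. *$l\,\mathbb E\,\mu_n(\{X_0,\dots,X_\tau\}\cap A)\geqslant\frac14-T\mathbf 1_{V\setminus A}(z)$ for all $A\subset V$.*

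*Proof.* Let $u(x)=\sum_v w_v(x)v$. Take $S$ independent of the walk, and write $\mathbb E_S$ for the average over $S$ alone. Define
$$\Lambda_k=\prod_{i<k}(1-a(X_i)),\qquad \pi_k=\mathbb E_S\Lambda_k,\qquad e_k=\mathbb E_S\big[\Lambda_k\,(u(X_k)-X_k)\big].$$
Both $e_k$ and $\pi_{k+1}$ are functions of $X_0,\dots,X_k$, and $\|e_k\|\leqslant\operatorname{err}(X_k)$. By irreducibility $\sum_k\mathbb E\pi_k<\infty$, so $\pi_k$ decreases from $1$ to $0$. Also
$$Tg(z)=\mathbb E\sum_k(\pi_k-\pi_{k+1})g(X_k). \tag{6}$$

By (2), $u(X_k)-X_k=(1-a(X_k))(Pu(X_k)-X_k)$. Multiply by $\Lambda_k$ and average over $S$. Whenever $\pi_{k+1}>0$, this gives
$$\mathbb E\Big[X_{k+1}+\frac{e_{k+1}}{\pi_{k+1}}\ \Big|\ X_0,\dots,X_k\Big]=X_k+\frac{e_k}{\pi_{k+1}}. \tag{7}$$

Put $\rho_k=(2\pi_k-1)_+$. Having reached time $k$, continue with probability $\rho_{k+1}/\rho_k$, and otherwise set $\tau=k$. Given the whole path, $\tau\geqslant k$ has probability $\rho_k\leqslant\pi_k$. Hence $\mathbb E\tau<\infty$.

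Let $\chi(\rho)=2\rho/(1+\rho)$, so that $\chi(\rho_k)=\rho_k/\pi_k$ whenever $\rho_k>0$. Define
$$Y_k=\begin{cases}X_k+e_k/\pi_{k+1}&\text{if }k<\tau,\\ X_k+c_ke_k&\text{if }k=\tau,\end{cases}\qquad c_k=\frac{\chi(\rho_k)-\chi(\rho_{k+1})}{\rho_k-\rho_{k+1}}.$$
Claim 1 holds because $\pi_{k+1}>1/2$ for $k<\tau$, and $0\leqslant\chi'\leqslant2$.

Averaging $Y_k$ over the coin at time $k$ gives $X_k+e_k\chi(\rho_k)/\rho_k=X_k+e_k/\pi_k$. Together with (7), this shows that $Y$ is a martingale.

Claim 2 follows from (6) and $\rho_k-\rho_{k+1}\leqslant2(\pi_k-\pi_{k+1})$.

For claim 3, first note that
$$\mathbb E\sum_{k\leqslant\tau}(\pi_k-\pi_{k+1})=\mathbb E\sum_k\rho_k(\pi_k-\pi_{k+1})\geqslant\int_0^1(2r-1)_+\,dr=\frac14 .$$
By (6), the times with $X_k\notin A$ contribute at most $T\mathbf 1_{V\setminus A}(z)$. All visits to a given vertex $v$ together contribute at most $l/n$, because $\sum_{k:X_k=v}(\Lambda_k-\Lambda_{k+1})\leqslant\mathbf 1_{v\in S}$. $\square$

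### 4.2 The Volume Covered by a Martingale

Write $F^\epsilon$ for the closed $\epsilon$-neighborhood of a set $F$, and put
$$\varphi(h,\eta)=\begin{cases}h^{d-2}&\text{if }d\geqslant3,\\ (\log(1/\eta))^{-1/4}&\text{if }d=2.\end{cases}$$

**Lemma 4.** *Let $(Y_k)$ be a bounded martingale in $\mathbb R^d$, $d\geqslant2$, that is almost surely eventually constant. Let $Q=\mathbb E\sum_k\|Y_{k+1}-Y_k\|^2$. For $h>0$ and $0<\eta\leqslant1/4$,*
$$\mathbb E\operatorname{vol}\big(\{Y_0,Y_1,\dots\}^{\eta h}\big)\leqslant C_d\,(Q+h^2)\,\varphi(h,\eta).$$

For simple random walk in the plane, a logarithmic gain is classical [6]. We need one without independence, ellipticity or small steps.

We use the weak-type Littlewood–Paley inequality [8, Theorem 6.1.2]. If $\psi\in C_c^\infty(\mathbb R^2)$ has integral zero and $\psi_r=r^{-2}\psi(\cdot/r)$, then for all $r_0,\lambda>0$,
$$\operatorname{vol}\Big\{\sum_{j\in\mathbb Z}|\psi_{2^jr_0}*\nu|^2>\lambda^2\Big\}\leqslant\frac{C_\psi\,|\nu|(\mathbb R^2)}{\lambda}. \tag{8}$$
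It is stated there for $r_0=1$ and integrable functions $\nu$. Dilation and mollification extend it to all $r_0$ and all finite signed measures.

*Proof.* First let $d\geqslant3$. Mark time $0$, and then each time at which $Y$ is at distance at least $h$ from its last marked position. By orthogonality of increments, the expected number of marks is at most $1+Q/h^2$. The balls of radius $2h$ around the marked positions cover the set in question.

Now let $d=2$. Fix a smooth map $\Phi:\mathbb R^2\to\mathbb R^2$ with $\Phi(x)=x$ for $\|x\|\leqslant2$ and $\Phi(x)=0$ for $\|x\|\geqslant3$. Write $\delta_i=Y_{i+1}-Y_i$. For $r>0$ and $x\in\mathbb R^2$, consider the martingale
$$Z_k(x)=\frac1r\sum_{i<k}D\Phi\Big(\frac{Y_i-x}r\Big)\delta_i .$$
By orthogonality and a change of variables, $\int\mathbb E\|Z_\infty(x)\|^2dx\leqslant CQ$.

Suppose $Y$ comes within $r$ of $x$ and ends at distance at least $3r$ from $x$. From that visit until $Y$ next leaves the ball of radius $2r$, the increments of $Z$ are $\delta_i/r$. So $Z$ moves by at least $1$, and $\sup_k\|Z_k(x)\|\geqslant1/2$. By Doob's inequality for $(\|Z_k\|-1/4)_+$, this has probability at most $4\,\mathbb E(\|Z_\infty(x)\|-1/4)_+$. Integrating in $x$ and using Cauchy–Schwarz,
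$$\mathbb E\operatorname{vol}(\{Y_k\}^r)\leqslant Cr^2+C\sqrt Q\,\big(\mathbb E\operatorname{vol}\{x:\|Z_\infty(x)\|>1/4\}\big)^{1/2}. \tag{9}$$

If $x$ is at distance at least $3r$ from both $Y_0$ and $Y_\infty$, then Taylor's formula gives $Z_\infty(x)=-F_r(x)$, where
$$F_r(x)=\frac1{r^2}\sum_i\int_0^1(1-\theta)\,D^2\Phi\Big(\frac{Y_i+\theta\delta_i-x}r\Big)[\delta_i,\delta_i]\,d\theta .$$
Each component of $F_r$ is a sum of four convolutions $\psi_r*\nu$. Here $\psi$ is a reflected second derivative of a component of $\Phi$, and so has integral zero. The signed measure $\nu$ does not depend on $r$, and has total variation at most $U=\sum_i\|\delta_i\|^2$.

Take the $M=\lfloor\frac12\log_2(1/\eta)\rfloor$ scales $r_j=2^j\eta h$, $0\leqslant j<M$. Applying (8) on each path,
$$\sum_{j<M}\operatorname{vol}\{\|F_{r_j}\|>1/4\}\leqslant\int\min\Big(M,\,16\sum_{j<M}\|F_{r_j}\|^2\Big)dx\leqslant\int_0^M\frac{CU}{\sqrt\lambda}\,d\lambda\leqslant CU\sqrt M .$$
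Hence some $r=r_j$ satisfies $\mathbb E\operatorname{vol}\{\|F_r\|>1/4\}\leqslant CQ/\sqrt M$. For this $r$, the right side of (9) is at most $C(QM^{-1/4}+r\sqrt Q+r^2)$. Since $\eta h\leqslant r\leqslant\sqrt\eta\,h$, the lemma follows. $\square$

To pass from volume to the number of data points, let $\Pi$ range over the projections of $\mathbb R^N$ onto $d$ of its coordinates. Almost surely, for every $\epsilon>0$ and all sufficiently large $n$,
$$\mu_n(F)\leqslant C_0\sum_\Pi\operatorname{vol}\big((\Pi F)^\epsilon\big)\qquad\text{for all }F\subset V, \tag{10}$$
where $C_0$ depends only on $\Omega$ and $p$.

To see this, partition $\mathbb R^N$ into dyadic cubes of diameter at most $\epsilon$. For large $n$, each of the finitely many cubes meeting $\Omega$ has empirical mass at most twice its probability. Thus $\mu_n(F)\leqslant2p(F^\epsilon)$. Finally, $p$ is bounded, and $\Omega$ is covered by finitely many patches on each of which some $\Pi$ is bi-Lipschitz.

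In particular, (10) gives $\mu_n(B(z,h))\leqslant C_1h^d$ for $h\geqslant\epsilon$.

### 4.3 Comparing Scales

Each number of labels provides its own martingale, which follows the walk only over a short stretch. We now combine these martingales into a statement about a single finite graph.

**Proposition 5.** *Fix $n$, $W$, and label counts $l_0,\dots,l_J$, each with its own $\gamma$. Let $T_j$ and $\operatorname{err}_j$ correspond to $l_j$. Let $h_j=2^{-j}h_0$ with $0<h_0\leqslant1$, let $0<\eta_j\leqslant1/100$, and assume (10) with $\epsilon=\eta_Jh_J$. Suppose that $A\subset V$ satisfies, for all $x\in A$ and $0\leqslant j\leqslant J$:*

- *(a) $T_j\mathbf 1_{B(x,h_j)}(x)\leqslant1/4$;*
- *(b) $\operatorname{err}_j(x)\leqslant\eta_jh_j$;*
- *(c) $T_i(\operatorname{err}_j^2)(x)\leqslant2^{\,j+1-i}\eta_j^2h_j^2$ for $0\leqslant i\leqslant\min(j+1,J)$.*

*Suppose also that $T_0\mathbf 1_{V\setminus A}(z)\leqslant1/8$ for some $z\in A$. Then, with $C$ depending only on $\Omega$ and $p$,*
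$$\frac1{l_0}\leqslant C\exp\Big(200\sum_{j=0}^J\eta_j\Big)\,\varphi(h_J,\eta_J). \tag{11}$$

*Proof.* Run the walk from $z$. We construct nested time intervals $I=[I^-,I^+]$, called pieces. The step from $k$ to $k+1$ belongs to $I$ if $I^-\leqslant k<I^+$, and we then write $k\in I$.

The only piece of level $0$ is $[0,\tau]$, where $\tau$ is given by Lemma 3 for $l_0$. Inside each piece $I$ of level $j<J$, create children of level $j+1$ one after another, as follows.

- Start a child at the first $k\in I$ that has $X_k\in A$ and is not earlier than the end of the previous child.
- From that time, run the stopping rule of Lemma 3 for $l_{j+1}$ with fresh coins. Call the time at which it stops the child's *natural end*.
- End the child at its natural end or at $I^+$, whichever is earlier. If $I^+$ is strictly earlier, call the child *cut*.

Every piece starts in $A$. By the Markov property, Lemma 3 applies to each piece conditionally on all that preceded its creation. By (a) and claim 2, with conditional probability at least $1/2$ the walk at the natural end of a level-$j$ piece is at distance at least $h_j$ from its starting point. In particular, only finitely many pieces of length zero are created at any one time. It follows that every step $k<\tau$ with $X_k\in A$ belongs to a piece of every level.

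Let $Y^I$ be the martingale of the piece $I$. Set $\xi^j_k=Y^I_{k+1}-Y^I_k$ if step $k$ belongs to a level-$j$ piece $I$, and $\xi^j_k=0$ otherwise. These are bounded martingale differences for the filtration generated by the walk and all coins tossed so far. Which pieces contain step $k$ is known at time $k$.

Let $\mathcal I_j$ be the set of level-$j$ pieces, and define
$$N_j=\mathbb E|\mathcal I_j|,\qquad Q_j=\mathbb E\sum_k\|\xi^j_k\|^2,\qquad \Delta_j=\mathbb E\sum_{I\in\mathcal I_j}\|X_{I^+}-X_{I^-}\|^2 .$$
Put $q_j=\max(1,\Delta_0,\dots,\Delta_j)$. Then $q_0\leqslant1+\operatorname{diam}(\Omega)^2$, and every $q_j$ is finite because $\mathbb E\tau<\infty$.

*Step 1: the number of pieces.* With conditional probability at least $1/2$, a child of level $j+1$ either is cut or has displacement at least $h_{j+1}$. Each parent has at most one cut child. Hence $N_{j+1}/2\leqslant N_j+\Delta_{j+1}/h_{j+1}^2$. Since $N_0=1$ and $h_{j+1}=h_j/2$, induction gives
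$$N_j\leqslant4q_j/h_j^2. \tag{12}$$

*Step 2: errors at the endpoints.* Let $m\in\{j,j+1\}$ with $m\leqslant J$. By (b) and (12),
$$\mathbb E\sum_{I\in\mathcal I_m}\operatorname{err}_j(X_{I^-})^2\leqslant16\,\eta_j^2q_m .$$
For the right endpoints, charge an uncut piece to itself, and a cut piece to its nearest uncut ancestor. In both cases $I^+$ is the natural end of the piece charged. A piece is charged by at most one member of $\mathcal I_m$, since a cut piece contains the last step of the ancestor it is charged to. Claim 2, (c) and (12) now give
$$\mathbb E\sum_{I\in\mathcal I_m}\operatorname{err}_j(X_{I^+})^2\leqslant\sum_{i\leqslant m}2N_i\,2^{\,j+1-i}\eta_j^2h_j^2\leqslant32\,\eta_j^2q_m\sum_{i\leqslant j+1}2^{\,i-j-1}\leqslant64\,\eta_j^2q_m .$$
Each $I\in\mathcal I_m$ lies inside a single level-$j$ piece. So claim 1 and Minkowski's inequality yield
$$\Big(\mathbb E\sum_{I\in\mathcal I_m}\Big\|X_{I^+}-X_{I^-}-\sum_{k\in I}\xi^j_k\Big\|^2\Big)^{1/2}\leqslant24\,\eta_j\sqrt{q_m}. \tag{13}$$

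*Step 3: growth of the quadratic variation.* By orthogonality of martingale differences,
$$\mathbb E\sum_{I\in\mathcal I_m}\Big\|\sum_{k\in I}\xi^j_k\Big\|^2=\mathbb E\sum_{I\in\mathcal I_m}\sum_{k\in I}\|\xi^j_k\|^2 .$$
This equals $Q_j$ for $m=j$, and is at most $Q_j$ for $m=j+1$. By (13),
$$\sqrt{Q_j}\leqslant\sqrt{\Delta_j}+24\eta_j\sqrt{q_j},\qquad \sqrt{\Delta_{j+1}}\leqslant\sqrt{Q_j}+24\eta_j\sqrt{q_{j+1}} .$$
Thus $(1-48\eta_j)\sqrt{q_{j+1}}\leqslant\sqrt{q_j}$. Since $\eta_j\leqslant1/100$, we obtain
$$q_J\leqslant q_0\exp\Big(200\sum_j\eta_j\Big),\qquad Q_J\leqslant2q_J. \tag{14}$$

*Step 4: the visited set.* By claim 1 and (b), every point of $A$ visited before time $\tau$ is within $2\eta_Jh_J$ of the path of some $Y^I$, $I\in\mathcal I_J$, stopped at $I^+$. Apply (10). Then apply Lemma 4, with $3\eta_J$ in place of $\eta$, to each projection $\Pi Y^I$, conditionally on the creation of $I$. The last point $X_\tau$ adds at most $1/n$, which by (10) is at most $C(\eta_Jh_J)^d\leqslant C\varphi(h_J,\eta_J)$. Using (12) and (14),
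$$\mathbb E\,\mu_n(\{X_0,\dots,X_\tau\}\cap A)\leqslant C(1+Q_J+N_Jh_J^2)\,\varphi(h_J,\eta_J)\leqslant Cq_J\,\varphi(h_J,\eta_J).$$
By claim 3, the left side is at least $1/(8l_0)$. Now (11) follows from (14). $\square$

### 4.4 Proof of Theorem 2

Take
$$l_j=2^{d_*j}m,\qquad h_j=c_0\,l_j^{-1/d_*}. \tag{15}$$
We first choose $c_0\leqslant1$, depending only on $\Omega,p,s$, so that for large $n$,
$$R_n(l_j,x)\leqslant\eta_j^2h_j^2\quad\text{implies (a) and (b) at }x. \tag{16}$$
Condition (b) follows from (4). For (a), write $B=B(x,h_j)$. If $s=0$, then (4) gives $T_j\mathbf 1_B(x)\leqslant C_1l_jh_j^d=C_1c_0^d$. If $s>0$, then Cauchy–Schwarz and (3) give
$$T_j\mathbf 1_B(x)\leqslant\Big(\mathbb E\sum_v w_v(x)^2\Big)^{1/2}\big(\mathbb E|S\cap B|\big)^{1/2}\leqslant\frac{h_j}s\,(C_1l_jh_j^d)^{1/2}=\frac{(C_1c_0^{d+2})^{1/2}}s .$$
In either case the bound is at most $1/4$ for small $c_0$.

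Now suppose that
$$R_{\sup}(l_j)<\eta_j^2h_j^2\qquad\text{for }0\leqslant j\leqslant J. \tag{17}$$
Then for some $\theta<1$, the set
$$A=\{x:R_n(l_j,x)\leqslant\theta\eta_j^2h_j^2\text{ for all }j\leqslant J\}$$
satisfies $\mu_n(V\setminus A)\to0$. By (4), $T_i\mathbf 1_{V\setminus A}\to0$ uniformly for each $i\leqslant J$. Since $\operatorname{err}_j\leqslant\operatorname{diam}\Omega$, we get $T_i(\operatorname{err}_j^2)\leqslant\theta\eta_j^2h_j^2+o(1)$. So all hypotheses of Proposition 5 hold for large $n$. Hence (17) implies (11).

For part (i), take $\eta_j=\eta\leqslant1/100$ so small that $\kappa=(d-2-300\eta)/d_*$ satisfies $\kappa\beta>1$. Let $J$ be the largest index with $l_J\leqslant m^\beta$. Since $e^{200\eta J}\leqslant2^{300\eta J}\leqslant l_J^{300\eta/d_*}$, inequality (11) gives
$$1/m\leqslant C\,l_J^{-\kappa}\leqslant C'm^{-\kappa\beta}.$$
This is false for $m\geqslant m_0$. So (17) fails for some $j$, which proves (i) with $c=\eta^2c_0^2$.

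For part (ii), suppose $R_{\sup}(l)=O(l^{-2/d_*}(\log l)^{-\alpha})$. Take $\eta_j=(\log l_j)^{-\alpha'}$ with $1<\alpha'<\alpha/2$. For a large fixed $m$, we have $\eta_j\leqslant1/100$, and (17) holds for every $J$. But $\sum_j\eta_j<\infty$ and $\varphi(h_J,\eta_J)\to0$. Thus (11) fails for large $J$, a contradiction. $\square$

## 5 Averaging over the Test Points

Theorem 2 leaves room for the errors to be concentrated on a small positive fraction of the points, for instance near the boundary. We rule this out for methods that do not rely disproportionately on a small part of the data.

Call $\sum_z\mathbb E\,w_v(z)$ the *influence* of $v$. Its average over $v$ is $1$. We say that a method has *bounded influence* if there is a constant $K$ such that, for each $l$ and all sufficiently large $n$, every point has influence at most $K$. Equivalently,
$$\int Tg\,d\mu_n\leqslant K\int g\,d\mu_n\qquad\text{for all }g\geqslant0. \tag{18}$$
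This is a transductive form of the first condition in Stone's consistency theorem [15]. It says that a unit change of the target on a fraction $\delta$ of the points changes the predictions by at most $K\delta$ on average.

The method of Theorem 1 has bounded influence. There $w_v$ is a unimodal function of $t$ with values in $[0,1]$, so the influence of $v$ is $l\,\mathbb E[\int_0^1w_v\mid v\in S]+o(1)$, uniformly in $v$. If $s=0$, then $w_v$ is supported between the labeled neighbors of $v$, and the influence is at most $2+o(1)$. If $s>0$, then $lw_v=G_{t_v}$. On the event used in that proof,
$$\int_0^1G_{t_v}\leqslant2\int G_{t_v}d\nu+b\int|G_{t_v}'|\leqslant10 .$$
That event fails with probability at most $C/l+o(1)$, also given $v\in S$, so the influence is again bounded.

**Theorem 3.** *Consider any graph construction and any $\gamma(n,l)$ with bounded influence. Let $\alpha>1$ if $d\geqslant3$, and $\alpha>3$ if $d=2$. Then*
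$$\limsup_{l\to\infty}\ l^{2/d_*}(\log l)^\alpha R_{\rm ave}(l)=\infty .$$

*Proof.* Suppose the limit superior is finite, and use the scales (15). Take $\eta_j=1/1000$ if $d\geqslant3$, and $\eta_j=(\log l_j)^{-\alpha/3}$ if $d=2$. In both cases
$$\delta=\sum_{j\geqslant0}\frac{R_{\rm ave}(l_j)}{\eta_j^2h_j^2}\longrightarrow0\qquad\text{as }m\to\infty .$$
Fix $m$ so large that all $\eta_j\leqslant1/100$ and $(1+8K)(1+2K)\delta<1$.

Given $J$, let $A$ be the set of points $x$ at which (c) holds and $R_n(l_j,x)\leqslant\eta_j^2h_j^2$, for all $j\leqslant J$. By (16), conditions (a) and (b) also hold on $A$ for large $n$. Markov's inequality, (4) and (18) give
$$\mu_n(V\setminus A)\leqslant\sum_{j\leqslant J}\Big(1+K\sum_{i\leqslant j+1}2^{\,i-j-1}\Big)\frac{\int R_n(l_j,\cdot)\,d\mu_n}{\eta_j^2h_j^2}\leqslant(1+2K)\delta+o(1).$$
By (18) again, the set where $T_0\mathbf 1_{V\setminus A}>1/8$ has measure at most $8K\mu_n(V\setminus A)$. So for large $n$, some $z\in A$ lies outside this set.

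Proposition 5 therefore gives (11) for every $J$. Its right side tends to zero as $J\to\infty$, while its left side is $1/m$. This is a contradiction. $\square$

## 6 Discussion

The distinction that [13] drew between $d=1$ and $d\geqslant2$ persists when the graph is chosen optimally. Flat predictors can be avoided, but for $d\geqslant2$ the best exponent is $2/d_*$, for linear and Lipschitz targets alike. For comparison, least squares recovers a linear function on $\mathbb R^d$ exactly from $d+1$ clean labels.

The result also bears on the objection in [13] that the user must match the amount of unlabeled data to the number of labels. On kernel graphs, degeneration sets in when $l/n$ falls below $\sigma^2$ [4]. At the connectivity scale, and ignoring logarithms, a graph on $n$ points is therefore usable from $l=n^{1-2/d}$ up to $n=l^{d/(d-2)}$. The same exponent appears in Theorem 2(i) for $s=0$. No graph can stay ahead of the Lipschitz rate over a range with a larger exponent, so to stay ahead one must keep rebuilding the graph as labels accumulate. Our bounds do not concern graphs that are tuned to $l$ in this way, such as those of [9].

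The proof uses only the averaging equation (2), and so applies to rules that are not presented as graph methods. Consider an interpolation rule on $V$, defined for every labeled set, with three properties:

- It is linear in the labels.
- Its weights are nonnegative and sum to one.
- It is unchanged when some of its own predictions are added as labels.

Let $P_{zv}$ be the weight of $v$ at $z$ when all points but $z$ are labeled. Adding the predictions at all points other than $z$ shows that $\hat y(z)=(P\hat y)(z)$ for $z\notin S$. Whenever $P$ is irreducible, Theorem 2 therefore applies. Familiar higher-order methods give up one of these properties. Thin-plate splines use negative weights, and Delaunay interpolation changes when its own predictions are added.

A related tension is known for symmetric diffusions, whose martingale dimension is bounded by their spectral dimension under suitable structural assumptions [11, 5]. Those results do not give learning rates, and our argument does not use them.

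Several questions remain. Our lower bounds hold along a sequence of values of $l$, and we make no claim for each individual $l$. We have not determined the exact logarithmic factors in Theorem 2(ii) or Theorem 3, nor the best exponent of the average risk without bounded influence. Finally, our results concern regression, and the best rate over all graphs for classification after thresholding remains open.

## References

[1] L. Bungert, J. Calder, M. Mihailescu, K. Houssou, A. Yuan, Convergence rates for Poisson learning to a Poisson equation with measure data, arXiv:2407.06783, 2024.

[2] J. Calder, B. Cook, M. Thorpe, D. Slepčev, Poisson learning: graph based semi-supervised learning at very low label rates, ICML, 2020.

[3] J. Calder, D. Slepčev, Properly-weighted graph Laplacian for semi-supervised learning, Applied Mathematics and Optimization, vol. 82, 2020.

[4] J. Calder, D. Slepčev, M. Thorpe, Rates of convergence for Laplacian semi-supervised learning with low labeling rates, arXiv:2006.02765, 2020.

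[5] A. Chen, M. Murugan, Bounding martingale dimension by spectral dimension, arXiv:2610.39312, 2026.

[6] A. Dvoretzky, P. Erdős, Some problems on random walk in space, Second Berkeley Symposium on Mathematical Statistics and Probability, 1951.

[7] A. El Alaoui, X. Cheng, A. Ramdas, M.J. Wainwright, M.I. Jordan, Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning, COLT, 2016.

[8] L. Grafakos, *Classical Fourier Analysis*, third edition, Springer, 2014.

[9] A. Green, S. Balakrishnan, R.J. Tibshirani, Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs, AISTATS, 2021.

[10] M. Herbster, G. Lever, M. Pontil, Online prediction on large diameter graphs, NIPS, vol. 21, 2008.

[11] M. Hino, Upper estimate of martingale dimension for self-similar fractals, Probability Theory and Related Fields, vol. 156, 2013.

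[12] S.C. Milne, Peano curves and smoothness of functions, Advances in Mathematics, vol. 35, 1980.

[13] B. Nadler, N. Srebro, X. Zhou, Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data, NIPS, vol. 22, 2009.

[14] D. Slepčev, M. Thorpe, Analysis of $p$-Laplacian regularization in semi-supervised learning, SIAM Journal on Mathematical Analysis, vol. 51, 2019.

[15] C.J. Stone, Consistent nonparametric regression, Annals of Statistics, vol. 5, 1977.

[16] A. Weihs, M. Thorpe, Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels, arXiv:2303.07818, 2023.

[17] X. Zhu, Z. Ghahramani, J. Lafferty, Semi-supervised learning using Gaussian fields and harmonic functions, ICML, 2003.
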